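# A Direct Proof of the Estimation Error Bound for Calibrated Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, a binary classifier must be trained without labeled negative examples. When the labeled positives are taken out of a single sample, the remaining data have a shifted class prior. Wang et al. (2025) corrected for this shift with a calibrated risk estimator, and their main theorem bounds the estimation error of its minimizer. Their proof rests on symmetrization, the contraction lemma, and McDiarmid's inequality, as does the shorter textbook argument. In this paper, we give a self-contained proof that invokes none of these results. We compare every classifier in the model class with one auxiliary function, which shows that the estimation error is dominated by a supermartingale with bounded increments. The proof needs only one pass over the data. It recovers the theorem at full strength, with smaller constants.

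## 1 Introduction

Negative labels are unavailable in many classification tasks, and positive-unlabeled (PU) learning is designed for this situation. A common approach is to express the classification risk through the distributions that can be sampled and to minimize its empirical version (du Plessis et al., 2015). The correct expression depends on how the data were collected. In the two-sample (TS) setting, the unlabeled data follow the marginal density. In the one-sample (OS) setting (Elkan & Noto, 2008), they are what remains after some positives have been labeled.

Both settings have been analyzed. Niu et al. (2016) proved Rademacher bounds for the TS setting, and Coudray et al. (2023) proved bounds for VC classes in the OS setting. Bekker & Davis (2020) and Mielniczuk & Wawrzeńczyk (2024) gave risk formulas for the OS setting. Wang et al. (2025) called the change of class prior *internal label shift*. Their main theoretical result, Theorem 2 of their paper, is a Rademacher bound for the minimizer of the calibrated risk estimator.

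Such Rademacher bounds are usually proved in three stages. Symmetrization introduces a second sample and random signs. Contraction removes the loss by an induction over the data. McDiarmid's inequality, proved by another induction, turns the expectation into a tail bound. This is the textbook route (Shalev-Shwartz & Ben-David, 2014, Chapter 26), and it remains in use in recent PU work (Zavitsanos & Paliouras, 2026).

In this paper, we take a shorter route using ideas from online prediction (Cesa-Bianchi et al., 1997; Rakhlin et al., 2012). Appendix A compares the two routes and identifies what is borrowed. The main points are these:

- One pointwise inequality does the work of both symmetrization and contraction. It needs no second sample, no exchange of data points, and no choice of maximizers.
- The complexity term and the confidence term come from the same supermartingale, so there is only one induction.
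- The proof is complete from first principles. It uses conditioning, Taylor's theorem, and Markov's inequality.

## 2 Preliminaries

This section fixes the notation and the sampling model, both taken from Wang et al. (2025).

**Problem Setting.** An instance $x\in\mathcal X\subseteq\mathbb R^d$ has a label $y\in\{+1,-1\}$. The class prior is $\pi=p(y=+1)\in(0,1)$, and the class-conditional densities are $p_+$ and $p_-$. For a nonnegative loss $\ell$, the risk of a classifier $f:\mathcal X\to\mathbb R$ is

$$
R(f)=\pi\,\mathbb E_{p_+}[\ell(f(x),+1)]+(1-\pi)\,\mathbb E_{p_-}[\ell(f(x),-1)].\tag{1}
$$

We write $f^*$ for a minimizer of $R$ over the model class $\mathcal F$. As usual, suprema over $\mathcal F$ are taken to be measurable.

**Data Generation Assumption.** In the OS setting, each positive example receives its label with probability $c\in(0,1]$, and all other examples stay unlabeled. The density $\bar p$ of an unlabeled example therefore satisfies

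$$
(1-c\pi)\,\bar p=(1-c)\pi\,p_++(1-\pi)\,p_-.\tag{2}
$$

We condition on the sample sizes $n_{\rm P},n_{\rm U}\ge1$ and put $n=n_{\rm P}+n_{\rm U}$. The instances $x_1,\dots,x_n$ are independent, with $x_i\sim p_+$ for $i\le n_{\rm P}$ and $x_i\sim\bar p$ for $i>n_{\rm P}$.

**Definition 1 (Rademacher complexity).** With independent uniform signs $\sigma_1,\dots,\sigma_n$, also independent of the data, set

$$
\mathfrak R_{n_{\rm P}}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1{n_{\rm P}}\sum_{i\le n_{\rm P}}\sigma_if(x_i),\qquad
\mathfrak R'_{n_{\rm U}}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1{n_{\rm U}}\sum_{i>n_{\rm P}}\sigma_if(x_i).
$$

Both quantities are nonnegative, since each sum has mean zero for fixed $f$.

## 3 Estimation Error in Calibrated Positive-Unlabeled Learning

We begin this section with the estimator and its guarantee, and then describe the idea of the proof.

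### 3.1 Problem Statement

The estimator is based on a known identity (Bekker & Davis, 2020; Mielniczuk & Wawrzeńczyk, 2024; Wang et al., 2025, Theorem 1).

**Theorem 1.** *In the OS setting,*

$$
R(f)=\pi\,\mathbb E_{p_+}\big[\ell(f(x),+1)-(1-c)\ell(f(x),-1)\big]+(1-c\pi)\,\mathbb E_{\bar p}\big[\ell(f(x),-1)\big].
$$

Appendix B.1 contains the proof. By Theorem 1, the calibrated risk estimator

$$
\bar R(f)=\frac{\pi}{n_{\rm P}}\sum_{i\le n_{\rm P}}\big(\ell(f(x_i),+1)-(1-c)\ell(f(x_i),-1)\big)+\frac{1-c\pi}{n_{\rm U}}\sum_{i>n_{\rm P}}\ell(f(x_i),-1)
$$

has mean $R(f)$. Let $\bar f$ minimize $\bar R$ over $\mathcal F$, and abbreviate

$$
a=(2-c)\pi,\qquad b=1-c\pi.
$$

**Theorem 2.** *Suppose that $\|f\|_\infty\le C_f$ for all $f\in\mathcal F$. Suppose also that on $[-C_f,C_f]$, each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz with values in $[0,C_\ell]$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

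$$
R(\bar f)-R(f^*)\le 2L_\ell\big(a\,\mathfrak R_{n_{\rm P}}(\mathcal F)+b\,\mathfrak R'_{n_{\rm U}}(\mathcal F)\big)+C_\ell\sqrt{2\Big(\frac{a^2}{n_{\rm P}}+\frac{b^2}{n_{\rm U}}\Big)\ln\frac1\delta}.\tag{3}
$$

*In particular, the bound of Wang et al. (2025, Theorem 2) holds on the same event:*

$$
\begin{aligned}
R(\bar f)-R(f^*)\le{}&(8-4c)\pi L_\ell\,\mathfrak R_{n_{\rm P}}(\mathcal F)+(4-4c\pi)L_\ell\,\mathfrak R'_{n_{\rm U}}(\mathcal F)\\
&+\Big(\frac{(4-2c)\pi C_\ell}{\sqrt{n_{\rm P}}}+\frac{(2-2c\pi)C_\ell}{\sqrt{n_{\rm U}}}\Big)\sqrt{\frac{\ln(2/\delta)}2}.
\end{aligned}\tag{4}
$$

Appendix B.2 contains the proof. No assumption has been added. Wang et al. leave $\ell\ge0$ implicit and use it in their bounded-difference step. Some such convention is necessary, because subtracting a constant from $\ell$ lowers $C_\ell$ without changing the estimation error.

### 3.2 The Proposed Comparison Approach

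The obstacle is that $\bar f$ depends on the data, so its centered loss need not have mean zero. We handle this one instance at a time. Let $A(f)$ be the total contribution of all the other instances, and let $L$ be the Lipschitz constant of the loss at the current instance $x$. Define two functions $T$ and $h$ by

$$
T(x)\pm2L\,h(x)=\sup_{f\in\mathcal F}\big[A(f)\pm2Lf(x)\big].
$$

Every $f\in\mathcal F$ then satisfies $2L|f-h|\le T-A(f)$. Thus a classifier that scores well on the other instances must be close to the single function $h$. Since $h$ is fixed before $x$ is drawn, its centered loss has mean zero. Replacing $f$ by $h$ leaves only $T$, which is by definition an average over a random sign.

This comparison lets us trade one Rademacher term for one centered loss without increasing the expected supremum. Making the trade as each instance is revealed gives a supermartingale. It starts below the first term of Eq. (3) and ends above the estimation error, and its fluctuation is the second term.

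## 4 Conclusion

We proved the estimation error bound for calibrated PU learning from one pointwise comparison and one supermartingale. A limitation, shared with the original proof, is that $\pi$ and $c$ are treated as known. Appendix B.3 bounds the effect of estimating $c$. It would be interesting to extend the comparison to vector-valued classifiers, for which two signs no longer determine the auxiliary function.

## Appendix A: Comparison with Earlier Proofs

Wang et al. (2025) bound the estimation error by $2\sup_f|\bar R(f)-R(f)|$ and control the two signs separately. The simplest earlier argument that we know is the one-sided textbook version. It applies McDiarmid's inequality once, to the variable called $M_n$ below, and bounds $\mathbb EM_n$ by symmetrization and contraction. That argument also yields Eq. (3), so we claim no novelty for the smaller constants.

The textbook argument is brief because the three cited results contain its difficulty. The table lists what each proof requires when written out in full.

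| Ingredient | Wang et al. | One-sided textbook proof | This paper |
|---|---|---|---|
| Two-sided bound and union bound | yes | no | no |
| Second sample and exchange argument | yes | yes | no |
| Rademacher complexity of the loss class | yes | yes | no |
| Removal of the loss | supremum over pairs of classifiers | supremum over pairs of classifiers | pointwise inequality (6) |
| Inductions over the data | two | two | one |
| Exponential moment of a bounded variable | yes | yes | yes |

Several ideas in our proof come from earlier work.

- The process $M_k$ is modeled on the random-playout relaxations of Rakhlin et al. (2012), which combine past losses with future Rademacher terms. Wu et al. (2024) use such a relaxation with the same factor $2L$.
- Defining $h$ through a difference of two optima is the rule of the Minimax Forecaster (Chung, 1994; Cesa-Bianchi et al., 1997; see Cesa-Bianchi & Shamir, 2011).
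- Freezing the other coordinates in an offset $A$ is standard in proofs of contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). The inequality in Lemma 1 also follows from those proofs combined with symmetrization.
- The exponential moment calculation is that of Hoeffding (1963), Azuma (1967), and McDiarmid (1989).
- Rakhlin & Sridharan (2015) and Lugosi & Neu (2023) derive tail and generalization bounds from online learning by related reductions.

Our contribution is the pointwise proof of Lemma 1 and its use inside the concentration argument, which removes the separate stage of bounding $\mathbb EM_n$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

By Eq. (2), $(1-\pi)p_-=(1-c\pi)\bar p-(1-c)\pi p_+$. Substitute this into the second term of Eq. (1). ∎

### B.2 Proof of Theorem 2

**Lemma 1.** *Let $x$ be a random instance and $\sigma$ an independent uniform sign. Let $\phi$ be $L$-Lipschitz on $[-C_f,C_f]$ with $L>0$, and write $D(g)=\mathbb E[\phi(g(x))]-\phi(g(x))$. For every bounded, nonrandom $A:\mathcal F\to\mathbb R$,*

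$$
\mathbb E\sup_{f\in\mathcal F}\big[A(f)+D(f)\big]\le\mathbb E\sup_{f\in\mathcal F}\big[A(f)+2L\sigma f(x)\big].\tag{5}
$$

*Proof.* Define $T,h:\mathcal X\to\mathbb R$ by the two equations

$$
T(x)\pm2L\,h(x)=\sup_{f\in\mathcal F}\big[A(f)\pm2Lf(x)\big].
$$

Adding them shows that the right side of Eq. (5) is $\mathbb E[T(x)]$. Subtracting them shows that $|h|\le C_f$. For any $f\in\mathcal F$, they give $\pm2L(f(x)-h(x))\le T(x)-A(f)$, so

$$
|\phi(f(x))-\phi(h(x))|\le\tfrac12\big(T(x)-A(f)\big).\tag{6}
$$

Apply Eq. (6) to both terms of $D(f)-D(h)$, once under the expectation and once at $x$. This gives

$$
A(f)+D(f)\le D(h)+\tfrac12\mathbb E[T(x)]+\tfrac12T(x).
$$

The right side does not involve $f$, and its mean is $\mathbb E[T(x)]$. ∎

*Proof of Theorem 2.* We may assume $L_\ell,C_\ell>0$, since otherwise $R$ and $\bar R$ are constant on $\mathcal F$. Write $\bar R(f)=\sum_{i=1}^n\phi_i(f(x_i))$ and assign weights $w_i$ as follows:

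$$
\begin{aligned}
\phi_i(z)&=\frac{\pi}{n_{\rm P}}\big(\ell(z,+1)-(1-c)\ell(z,-1)\big), & w_i&=\frac a{n_{\rm P}} &&(i\le n_{\rm P}),\\
\phi_i(z)&=\frac{1-c\pi}{n_{\rm U}}\,\ell(z,-1), & w_i&=\frac b{n_{\rm U}} &&(i>n_{\rm P}).
\end{aligned}
$$

On $[-C_f,C_f]$, the function $\phi_i$ is $L_\ell w_i$-Lipschitz and varies by at most $C_\ell w_i$. Put $D_i(f)=\mathbb E[\phi_i(f(x_i))]-\phi_i(f(x_i))$, so that $\sum_iD_i=R-\bar R$ by Theorem 1. For $0\le k\le n$, define

$$
S_k=\sup_{f\in\mathcal F}\Big[\sum_{i\le k}\big(D_i(f)-D_i(f^*)\big)+2L_\ell\sum_{i>k}w_i\sigma_if(x_i)\Big],\qquad
M_k=\mathbb E[S_k\mid x_1,\dots,x_k].
$$

**Endpoints.** In $M_n=S_n$, take $f=\bar f$ and use $\bar R(\bar f)\le\bar R(f^*)$. In $M_0$, split the supremum between the positive and unlabeled data. We obtain

$$
R(\bar f)-R(f^*)\le M_n,\qquad M_0\le2L_\ell\big(a\,\mathfrak R_{n_{\rm P}}(\mathcal F)+b\,\mathfrak R'_{n_{\rm U}}(\mathcal F)\big).\tag{7}
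$$

**Increments.** Fix $x_1,\dots,x_{k-1}$, so that $Y=M_k-M_{k-1}$ is a function of $x_k$. If we also fix $(x_i,\sigma_i)_{i>k}$, the terms with $i\ne k$ form the same bounded function $A(f)$ in $S_k$ and in $S_{k-1}$. The term $D_k(f^*)$ does not involve $f$ and has mean zero. Hence Lemma 1 with $L=L_\ell w_k$ gives

$$
\mathbb E_{x_k}S_k\le\mathbb E_{x_k,\sigma_k}S_{k-1}.
$$

Averaging over $(x_i,\sigma_i)_{i>k}$ yields $\mathbb E_{x_k}Y\le0$. Moreover, changing $x_k$ changes every $D_k(f)-D_k(f^*)$ by at most $2C_\ell w_k$. Suprema and averages preserve this bound, so $Y$ lies in an interval of length $2C_\ell w_k$.

**Tail.** The function $\psi(\lambda)=\ln\mathbb E_{x_k}e^{\lambda Y}$ satisfies $\psi(0)=0$ and $\psi'(0)\le0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. This is at most $C_\ell^2w_k^2$, because $Y$ stays within $C_\ell w_k$ of the midpoint of its interval. By Taylor's theorem, $\psi(\lambda)\le\lambda^2C_\ell^2w_k^2/2$ for $\lambda\ge0$. Integrating out $x_n,\dots,x_1$ in turn gives

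$$
\mathbb E\,e^{\lambda(M_n-M_0)}\le e^{\lambda^2V/2},\qquad V=C_\ell^2\sum_{k=1}^nw_k^2=C_\ell^2\Big(\frac{a^2}{n_{\rm P}}+\frac{b^2}{n_{\rm U}}\Big).
$$

Take $t=\sqrt{2V\ln(1/\delta)}$ and $\lambda=t/V$. Markov's inequality gives

$$
\Pr(M_n>M_0+t)\le e^{-t^2/(2V)}=\delta.
$$

With Eq. (7), this proves Eq. (3). Eq. (4) follows because the complexities are nonnegative, $\sqrt V\le C_\ell(a/\sqrt{n_{\rm P}}+b/\sqrt{n_{\rm U}})$, and $\ln(1/\delta)\le\ln(2/\delta)$. ∎

### B.3 Effect of Estimating the Labeling Probability

This remark is not needed for Theorem 2. The proof bounds $M_n$ by the right side of Eq. (3), and every $f\in\mathcal F$ satisfies

$$
R(f)-R(f^*)\le\bar R(f)-\bar R(f^*)+M_n.
$$

Replacing $c$ by any estimate $\hat c$ changes $\bar R(f)$ by $\pi(\hat c-c)$ times the difference of two averages in $[0,C_\ell]$. A minimizer $\hat f$ of the modified estimator therefore satisfies $\bar R(\hat f)-\bar R(f^*)\le2\pi C_\ell|\hat c-c|$. So Eq. (3) holds for $\hat f$ with this term added, even when $\hat c$ depends on the data.
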